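# RePBubLik Revisited: Correcting and Simplifying the Approximation Guarantee with One Coupling

Claude

*Autonomous unpublished manuscript*

*Everything should be made as simple as possible, but not simpler* — Albert Einstein (attr.)

## Abstract

The bubble radius of a page measures how long a random reader takes to get from it to a page of the opposite opinion. The RePBubLik algorithm of Haddadan, Menghini, Riondato, and Upfal inserts $k$ links to reduce large radii. Their main theorem states that its gain is within a factor $(4\gamma+1)(1+1/e)$ of the optimum, where $\gamma$ bounds the expected number of visits of a walk to its starting page. We show that this statement is false as printed, already for $k=1$ and $\gamma=1$. We then give a short proof of a corrected theorem for the same algorithm, with factor $2\gamma+1$ and two additive terms, neither of which can be removed. Under the assumptions that the original proof uses tacitly, it yields the original inequality with a smaller constant. The proof uses one coupling, a union bound, and an averaging step. With a modified selection rule, the same argument gives the original inequality on every instance.

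## 1 Introduction

A reader who follows hyperlinks may stay for a long time among pages that share one opinion. Haddadan et al. [6] ask which $k$ links an editor should add to shorten this stay the most. Their algorithm, RePBubLik, repeatedly adds a link from a central page among the *parochial* ones, those from which the stay is long. Let $\Delta_\Sigma$ be its gain and $\Delta_{\mathsf{OPT}}$ the best possible gain. Their main result [6, Thm. 5.1] is

$$\Delta_{\mathsf{OPT}}\le(4\gamma+1)\left(1+\frac1e\right)\Delta_\Sigma. \tag{1}$$

Its proof goes through six lemmas and the greedy theorem for submodular functions. It also relies on three assumptions that are absent from the statement.

- **(A1)** The weight offered for a new link does not grow as links are added to the same page. The proof treats this weight as one number per page.
- **(A2)** The parochial set is the same in all iterations and contains the sources of the optimal links. Lemma 5.5 of [6] compares only parochial sources, and it is applied in every iteration with the initial parochial set.
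- **(A3)** $\Delta_\Sigma\ge1/2$. The last step in the proof of that lemma needs more, namely that a single link gains at least $1$.

If any one of these is dropped, (1) fails. So the printed statement cannot be proved in full generality, and we prove the following instead.

**Contributions.**

- For the unmodified algorithm, assuming only (A1), we bound $\Delta_{\mathsf{OPT}}$ by $(2\gamma+1)\Delta_\Sigma$ plus two explicit terms (Thm. 5.1). Under (A1)–(A3) this gives (1) without the factor $1+1/e$. The proof needs three lemmas of a few lines each. It uses neither submodularity nor any result of [6].
- With a modified centrality, we obtain the factor $\gamma+1$ under (A1), and $2\gamma+2$ with none of the three assumptions (Thm. 5.4). Both are smaller than the factor in (1).
- We refute (1) on a graph with 18 vertices, and we show that (A1) and both additive terms are needed in Thm. 5.1 (Sect. 6).

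Proofs not given in the body are in App. A.

## 2 Related work

The model, the algorithm, and the idea of comparing gain with centrality through $\gamma$ are from [6]. Our statements about that work refer to its extended arXiv version. We have not examined the later journal version [7].

The closest simplification we know of is by Adriaens et al. [1, Obs. 3]. They shorten the proof of supermodularity by a coupling, for unbounded walks on undirected graphs. This addresses one ingredient of (1), and does not analyze selection by centrality. Gionis et al. [4] optimize a different, one-step objective, under a diminishing-returns condition that plays the role of (A1). We know of no earlier counterexample to (1).

Our tools have precedents. Walks before and after an insertion are coupled in [6, Lemma 5.2] and in [1]. Fixing the randomness so that an objective becomes a maximum or a coverage function is familiar from Kempe et al. [8], and Allagan et al. [2, Thm. 4.1] do so for discounted hitting. Bounding the optimum by the current value plus $k$ single gains is the basic step of Nemhauser et al. [10], which Goundan and Schulz [5] extend to approximate choices. The treatment of arbitrary weights in Thm. 5.4 borrows the standard device for knapsack constraints [9, 11]. Rewiring links, rather than inserting them, is studied in [3].

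What we add is to compare the joint gain of all optimal links with the centrality directly, on a single walk and in a single iteration. This replaces the gain-propagation lemma, the submodularity lemma, and the greedy recursion.

## 3 Preliminaries

Let $G=(V,E)$ be a directed graph whose edge weights are the transition probabilities of a random walk. The vertices have two colors. Fix a color class $C$, let $\bar C=V\setminus C$, and fix an integer $t\ge2$.

For a walk $X_0,X_1,\dots$ starting in $C$, let $T$ be the first time it is in $\bar C$, and let $L=\min\{t,T\}$ be its *length*. The walk *visits* $v$ at time $i$ if $X_i=v$ and $i<L$. Let $\tau_v$ and $\tau_S$ be the times of its first visit to a vertex $v$ and to a set $S$, or $\infty$ if there is none. We write $\mathbb E_u$ for expectation when $X_0=u$, and $x^+=\max\{x,0\}$.

The parameter $\gamma=\gamma(G)$ is the maximum, over $v\in V$, of the expected number of visits to $v$ by a walk in $G$ from $v$, with the color of $v$ in the role of $C$. The visit at time $0$ counts, so $\gamma\ge1$.

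### 3.1 Random-Walk Closeness Centrality

Let $g(i)=(t-2-i)^+$, with $g(\infty)=0$. For walks in a graph $H$, the centrality of $v$ with respect to $S\subseteq C$ used by RePBubLik is

$$\mathsf r_H(v;S)=\frac1{|S|}\sum_{u\in S}\mathbb E_u\,g(\tau_v).$$

Section 3.1 of [6] gives two slightly different expressions for this quantity. As in the first, we count the term $u=v$. As in the second, we stop a walk when it changes color. The counterexamples of Sect. 6 hold under either expression. As in the analysis of [6], all quantities are assumed to be computed exactly.

## 4 Bubble Radius and Remainder

**Definition 4.1** ([6]). The *bubble radius* (BR) of $v\in C$ in $H$ with horizon $s$ is $\mathsf B^s_H(v)=\mathbb E_v\min\{s,T\}$. The horizon is $t$ unless stated otherwise. The vertex $v$ is *parochial* in $H$ if $\mathsf B_H^t(v)\ge t/2$.

Our analysis rests on the *remainder* of a walk at time $i$,

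$$R(i)=(L-1-i)^+,\qquad R(\infty)=0.$$

It is the number of steps saved if the walk jumps from $X_i$ directly to $\bar C$. It is non-increasing in $i$, and $R(i)\le1+g(i)$ because $L\le t$. At parochial vertices there is also a lower bound, in expectation.

**Lemma 4.2.** *Given the history of a walk in $H$ up to a visit to $v$ at time $i$, the expectation of $R(i)$ is $\mathsf B_H^{t-i}(v)-1$. This value is at least $g(i)/2$ if $v$ is parochial in $H$, and less than $t/2$ otherwise.*

## 5 Reducing the BR with insertions

New edges go from $C$ to $\bar C$. Inserting an edge of weight $m$ out of $v$ multiplies the weights of the other edges out of $v$ by $1-m$. An oracle assigns a weight $m_{v,j}\in[0,1]$ to the $j$-th new edge out of $v$, regardless of targets. The BRs in $C$ therefore depend only on how many edges are added at each vertex.

Assumption (A1) says that $m_{v,1}\ge m_{v,2}\ge\cdots$. It holds for the oracle in the experiments of [6], which is $m_{v,j}=1/(d(v)+j)$ with $d(v)$ the out-degree in $G$.

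Let $P\neq\emptyset$ be the set of vertices of $C$ that are parochial in $G$. From now on, $\mathbb E$ without a subscript refers to a walk with $X_0$ uniform in $P$. The *gain* of a set $\Sigma$ of new edges is

$$\Delta_\Sigma=\frac1{|P|}\sum_{u\in P}\left(\mathsf B^t_G(u)-\mathsf B^t_{G+\Sigma}(u)\right).$$

**Problem 1** ([6, Prob. 2]). Among all sets of $k$ new edges from $C$ to $\bar C$, find one of maximum gain.

Let $\mathsf{OPT}$ be an optimal solution. RePBubLik [6, Alg. 1] starts from $H=G$ and repeats the following steps $k$ times.

1. Compute the set $P'$ of vertices of $C$ that are parochial in $H$.
2. Choose $v\in P'$ maximizing $m_v\,\mathsf r_H(v;P')$, where $m_v$ is the weight of the next edge out of $v$.
3. Insert in $H$ a new edge from $v$ to $\bar C$.

Only vertices that can still receive a new edge are candidates. An iteration without candidates does nothing.

Let $D$ be the set of vertices that belong to $P$ or are sources in $\mathsf{OPT}$, but are not parochial when the last iteration starts. Let $\eta$ be the probability that a walk in $G$ from a uniform vertex of $P$ visits $D$. Assumption (A2) says that $D=\emptyset$.

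**Theorem 5.1.** *Assume (A1), and let $\Sigma$ be the output of RePBubLik. Then*

$$\Delta_{\mathsf{OPT}}\le(2\gamma+1)\Delta_\Sigma+1+\frac{\eta t}{2}. \tag{2}$$

*If (A2) and (A3) also hold, then $\Delta_{\mathsf{OPT}}\le(4\gamma+1)\Delta_\Sigma$, which implies (1).*

We need two more lemmas. Let $H$ be obtained from $G$ by zero or more insertions, and let $A$ be a set of further new edges, with weights $m_a$ for $a\in A$. Run a walk *in $H$*. For each $a\in A$, at every visit to the source of $a$, toss an independent coin that shows heads with probability $m_a$. Let $\sigma_a$ be the time of the first head for $a$, or $\infty$ if there is none.

**Lemma 5.2.** *For every $u\in C$, with an empty maximum equal to $0$,*

$$\mathsf B^t_H(u)-\mathsf B^t_{H+A}(u)=\mathbb E_u\max_{a\in A}R(\sigma_a).$$

*Moreover, insertions never increase a BR, the expected number of visits to a vertex, or the probability of visiting a set.*

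The next lemma passes from the first head to the first visit.

**Lemma 5.3.** *Let $a\in A$ have source $v$, and let $f$ be a non-increasing function on $\{0,\dots,t-1,\infty\}$ with $f(\infty)=0$. For every $u\in C$,*

$$m_a\,\mathbb E_u f(\tau_v)\le\mathbb E_u f(\sigma_a)\le\gamma\, m_a\,\mathbb E_u f(\tau_v).$$

*The same holds with $R$ in place of $f$.*

*Proof of Thm. 5.1.* The increases in gain over the $k$ iterations sum to $\Delta_\Sigma$. Fix an iteration whose increase is $\delta\le\Delta_\Sigma/k$, and take $H$, $P'$, and $m_v$ at its start. Since BRs never increase, $P'\subseteq P$.

Let $A$ be a smallest set of edges whose insertion in $H$ leaves each vertex with at least as many new edges as it has in $\mathsf{OPT}$. Then $|A|\le k$, and every source in $A$ is a source in $\mathsf{OPT}$. By (A1), an edge of $A$ out of $v$ has weight at most $m_v$. Up to targets, $H+A$ is $G+\mathsf{OPT}$ with further insertions, and the edges already added in $H$ gain at most $\Delta_\Sigma$. So Lemma 5.2 gives, for a walk in $H$,

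$$\Delta_{\mathsf{OPT}}\le\Delta_\Sigma+\mathbb E\max_{a\in A}R(\sigma_a). \tag{3}$$

Let $A'$ be the set of edges of $A$ with source in $P'$, let $D'=D\setminus P'$, and let $I$ be the indicator of $X_0\in P'$. The parochial set only shrinks, so $D'$ contains $P\setminus P'$ and the sources of $A\setminus A'$. For every outcome of the walk and the coins,

$$\max_{a\in A}R(\sigma_a)\le R(\tau_{D'})+1+\sum_{a\in A'}I\,g(\sigma_a). \tag{4}$$

Indeed, if $I=0$ or $a\notin A'$, then $\tau_{D'}\le\sigma_a$. Otherwise we use $R\le1+g$.

We take expectations in (4). No vertex of $D'$ is parochial in $H$, and the walk visits $D'$ with probability at most $\eta$ by Lemma 5.2. Thus $\mathbb E R(\tau_{D'})\le\eta t/2$ by Lemma 4.2.

Now let $a\in A'$ have source $v$. Then $v$ is a candidate, so the iteration chooses some vertex $w\in P'$. The score of any candidate $x$ is $m_x\mathbb E[I\,g(\tau_x)]$ times the common factor $|P|/|P'|$. Hence

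$$
\begin{aligned}
\mathbb E[I\,g(\sigma_a)]
&\le\gamma\, m_v\,\mathbb E[I\,g(\tau_v)] &&\text{(Lemma 5.3)}\\
&\le\gamma\, m_w\,\mathbb E[I\,g(\tau_w)] &&\text{(choice of $w$)}\\
&\le2\gamma\, m_w\,\mathbb E R(\tau_w) &&\text{(Lemma 4.2, and $I\le 1$)}\\
&\le2\gamma\,\delta &&\text{(Lemmas 5.3 and 5.2 for the chosen edge).}
\end{aligned}
$$

The sum in (4) has at most $k$ terms, so its expectation is at most $2\gamma\Delta_\Sigma$. With (3), this proves (2). Finally, (A2) gives $\eta=0$, and (A3) gives $1\le2\gamma\Delta_\Sigma$. ∎

The additive terms arise because the algorithm ignores non-parochial vertices and uses $g$ as a substitute for $R$. This suggests a repair: in step 2, choose the candidate $v$ in all of $C$ that maximizes $m_v\varphi_H(v)$, where

$$\varphi_H(v)=\mathbb E R(\tau_v)=\frac1{|P|}\sum_{u\in P}\mathbb E_u(L-1-\tau_v)^+.$$

This is the centrality $\mathsf r_H(v;P)$ with $t-2$ replaced by $L-1$.

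**Theorem 5.4.** *Under (A1), the output $\Sigma$ of the repaired algorithm satisfies $\Delta_{\mathsf{OPT}}\le(\gamma+1)\Delta_\Sigma$. For an arbitrary oracle, a variant that inserts edges in batches satisfies $\Delta_{\mathsf{OPT}}\le(2\gamma+2)\Delta_\Sigma$.*

*Proof of the first claim.* The derivation of (3) did not use the selection rule. Let $w$ be the vertex chosen in the iteration fixed there. For $a\in A$ with source $v$, Lemmas 5.2 and 5.3 give

$$\mathbb E R(\sigma_a)\le\gamma\, m_v\varphi_H(v)\le\gamma\, m_w\varphi_H(w)\le\gamma\,\delta\le\gamma\Delta_\Sigma/k.$$

It remains to bound the maximum in (3) by the sum. ∎

The batch variant is described and analyzed in App. A.

## 6 Counterexamples

Let $C$ be the red vertices. A *broom* has a red path $h_1\to\dots\to h_\ell$, called the handle, and $N$ red *leaves*, each with one edge to $h_1$. It also has $k+1$ blue vertices, each with one edge to $h_\ell$, and $h_\ell$ has an edge to one of them. None of the graphs below has a monochromatic cycle, so $\gamma=1$, and the factor in (1) is $5(1+1/e)<7$.

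*Inequality (1) is false.* Take $t=6$, $k=1$, $\ell=2$, and the oracle from the experiments of [6], so that the new edge has weight $1/2$. The BRs of $h_2$, $h_1$, and the leaves are $1$, $2$, and $3$, so only the leaves are parochial. RePBubLik lowers the BR of one leaf to $2$, and $\Delta_\Sigma=1/N$. An edge out of $h_1$ lowers the BR of every leaf to $5/2$. Therefore $\Delta_{\mathsf{OPT}}/\Delta_\Sigma\ge N/2$. This ratio is unbounded, and it contradicts (1) for $N=14$, that is, on 18 vertices.

In the next three examples $\ell=2t$, $t\ge4$ is fixed, and $N\to\infty$. In the limit only the leaves contribute to the gain.

*The term $1$ is needed.* Take $k=1$. The oracle gives weight $1-\varepsilon$ to $h_{t-2}$, weight $1$ to $h_{t-1}$, and weight $0$ elsewhere. These two vertices have the same positive centrality, since the leaves are too far away to contribute to either. RePBubLik chooses $h_{t-1}$, which shortens no walk from a leaf, so $\Delta_\Sigma\to0$. The optimum uses $h_{t-2}$, and $\Delta_{\mathsf{OPT}}\to1-\varepsilon$. Here (A1) and (A2) hold. So (1) fails without (A3), and the constant $1$ in (2) cannot be lowered.

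*The term $\eta t/2$ is needed.* Take an even $t\ge8$, $k=t+2$, and all oracle weights equal to $1$. Replace the leaves of the broom by $k$ red *hubs*, and give each hub $N$ leaves that point to it. A hub moves to $h_1$ with probability $p=2/k$, and otherwise to the handle vertex of BR $t/2-2$. The BR of a hub is

$$pt+(1-p)(t/2-1)=t/2,$$

so hubs and leaves are parochial. Up to terms independent of $N$, the centrality multiplied by $|P|$ is $N(t-3)$ at a hub and $2N(t-4)$ at $h_1$. It is smaller than the latter at every other parochial vertex. So RePBubLik first chooses $h_1$.

After this insertion a leaf has BR $3p+(1-p)t/2<t/2$, and its walk visits no parochial vertex. Later insertions therefore do not affect the leaves, and $\Delta_\Sigma\to p(t-3)\in[1,2)$. In contrast, one edge out of each hub lowers the BR of every leaf to $2$, for a limiting gain above $t/2-2$.

Here (A1) and (A3) hold. For large $t$, (1) thus fails without (A2), even when the optimum may only use sources that are parochial in $G$. The example also shows that the coefficient $1/2$ in (2) cannot be lowered.

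*Assumption (A1) is needed.* Take a broom with $k=2$ and $t\ge8$. The oracle gives the successive weights $(0,1)$ to $h_1$, the weights $(1/2,1/2)$ to $h_{t-2}$, and weight $0$ elsewhere. RePBubLik chooses $h_{t-2}$, which leaves the parochial set unchanged, and then chooses it again. So $\Delta_\Sigma\to3/4$. The optimum puts both edges at $h_1$, and $\Delta_{\mathsf{OPT}}\to t-2\ge6$. Here (A2) and (A3) hold, but (1) and (2) both fail.

## 7 Conclusion

The gain of a set of links is the expected remainder of a walk at the moment it first takes one of them. This identity gives a short proof of the guarantee of [6] under the assumptions its original proof relies on. It also bounds the loss when (A2) or (A3) fails, and it leads to a selection rule that avoids this loss. We have not compared the two rules on real networks, and we leave that question open.

## A Missing proofs

*Proof of Lemma 4.2.* At a visit we have $i<L$, so $R(i)=\min\{t-i,T-i\}-1\ge0$. The Markov property gives the stated expectation.

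For $s\le t$ it holds $\min\{s,T\}\ge\frac st\min\{t,T\}$. So if $v$ is parochial, then $\mathsf B^{t-i}_H(v)-1\ge(t-i)/2-1$. The left side is non-negative, so it is at least $g(i)/2$. If $v$ is not parochial, then $\mathsf B^{t-i}_H(v)\le\mathsf B^t_H(v)<t/2$. ∎

*Proof of Lemma 5.2.* Let $\sigma=\min_{a\in A}\sigma_a$. If $\sigma<\infty$, divert the walk to $\bar C$ at time $\sigma+1$. For $x,y\in C$, the diverted walk moves from $x$ to $y$ with its probability in $H$ multiplied by $\prod_a(1-m_a)$, where $a$ ranges over the edges of $A$ out of $x$. Until it leaves $C$, it is therefore a walk in $H+A$. Its length is

$$\min\{L,\sigma+1\}=L-R(\sigma)=L-\max_{a\in A}R(\sigma_a),$$

which proves the identity. Its visits are an initial segment of those of the original walk, which proves the other claims. ∎

*Proof of Lemma 5.3.* We always have $\sigma_a\ge\tau_v$, so nothing is contributed when $\tau_v=\infty$. Condition on $\tau_v=i<\infty$. Then $\sigma_a=i$ with probability $m_a$, which gives the lower bound.

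By the Markov property and the last claim of Lemma 5.2, the conditional expected number of visits to $v$ is at most $\gamma$. By the union bound, $\sigma_a<\infty$ with conditional probability at most $\gamma m_a$. In that case $f(\sigma_a)\le f(i)$, which gives the upper bound.

For the claim about $R$, take $f(i)=\mathsf B^{t-i}_H(v)-1$ for $i<t$, which is non-negative and non-increasing. The coins do not affect the walk in $H$, so Lemma 4.2 gives $\mathbb E_uR(\tau_v)=\mathbb E_uf(\tau_v)$ and $\mathbb E_uR(\sigma_a)=\mathbb E_uf(\sigma_a)$. ∎

*Proof of the second claim of Thm. 5.4.* A *batch* consists of the next $j\ge1$ edges out of one vertex $v$. It is allowed if these edges can be added and leave $v$ with at most $k$ new edges in total. In Lemmas 5.2 and 5.3 a batch acts as a single edge of weight $\mu=1-\prod_a(1-m_a)$, where $a$ ranges over its edges.

The variant repeatedly inserts an allowed batch maximizing $\mu\,\varphi_H(v)/j$, until the set $\Sigma'$ of inserted edges has size at least $k$. It splits $\Sigma'$ into the edges out of the last source and all the others. Each part has at most $k$ edges. It returns the part of larger gain, completed arbitrarily to a set $\Sigma$ of $k$ edges. The two parts have disjoint sources, so their weights are the same as in $\Sigma'$. Lemma 5.2 with $H=G$ then gives $\Delta_{\Sigma'}\le2\Delta_\Sigma$.

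Since $|\Sigma'|\ge k$, some iteration gains at most $\Delta_{\Sigma'}/k$ per inserted edge. By the selection rule and the lower bound of Lemma 5.3, every batch allowed in that iteration satisfies $\mu\,\varphi_H(v)\le j\Delta_{\Sigma'}/k$.

Define $A$ for this iteration as in the proof of Thm. 5.1. Inequality (3) does not use (A1), so it holds with $\Sigma'$ in place of $\Sigma$. Grouped by source, the edges of $A$ form allowed batches whose sizes sum to at most $k$. Bounding the maximum in (3) by a sum over these batches and applying the upper bound of Lemma 5.3, we get

$$\Delta_{\mathsf{OPT}}\le\Delta_{\Sigma'}+\gamma\,\Delta_{\Sigma'}\le(2\gamma+2)\Delta_\Sigma.\qquad∎$$
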